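# The Price of a One-Sided Boundary in the Divide-and-Conquer Hungarian Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The divide-and-conquer Hungarian algorithm of Gattani, Raghvendra, and Shirzadian computes the exact $p$-Wasserstein distance between two sets $A$ and $B$ of $n$ points. Inside each cell of a quadtree, a point of $B$ may be matched to the boundary of the cell, while a point of $A$ may stay unmatched at no cost. We ask whether this asymmetry matters when $A$ and $B$ are samples from the same unknown distribution in $d$ dimensions. We show that, in the worst case over distributions, it costs a polynomial factor if and only if $p>d/2$.

To prove this, we determine the exponent of the number of Hungarian searches per cell for every $p$ and $d$. For squared Euclidean costs in the plane, this number is $\Theta(n^{2/3})$. We then show that treating $A$ and $B$ alike reduces it to $O(n^{5/8})$. This gives an exact algorithm for real-valued coordinates with an expected execution time of $\tilde O(n^{13/8}\log\Delta)$, where $\Delta$ is the spread. The previous bound was $\tilde O(n^{7/4}\log\Delta)$.

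## 1 Introduction

Let $A$ and $B$ be two sets of $n$ i.i.d. samples from a distribution $\mu$ on $[0,1]^d$. Throughout, $d\ge2$ and the real number $p\ge1$ are fixed, and hidden constants depend only on them. The cost of a matching $M$ between $A$ and $B$ is
$$w_p(M)=\sum_{(a,b)\in M}\|a-b\|^p .$$
If $M^*$ is a minimum-cost perfect matching, then $(w_p(M^*)/n)^{1/p}$ is the empirical $p$-Wasserstein distance.

Gattani, Raghvendra, and Shirzadian [7] compute $M^*$ bottom-up in a randomly shifted quadtree. We call their method the *GRS algorithm*. Let $\mathrm d(v,\square)$ be the distance from $v$ to the boundary of a cell $\square$, and call an unmatched point *free*. On the points of each cell, the GRS algorithm finds a matching that minimizes the *one-sided cost*
$$w_p(M)+\sum_{b\in B\cap\square\text{ free}}\mathrm d(b,\square)^p. \tag{1}$$
Define the *load* of a cell to be the number of points of $B$ left free in its children. The load bounds the number of Hungarian searches in the cell, and so it governs the execution time.

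The input is symmetric in $A$ and $B$, but (1) is not. One could instead minimize the *two-sided cost*
$$w_p(M)+\sum_{v\in (A\cup B)\cap\square\text{ free}}\mathrm d(v,\square)^p. \tag{2}$$
Both choices produce $M^*$ at the root. In this paper, we ask whether they require the same amount of work.

**Related Work.** The Hungarian algorithm [9] can be implemented in $\tilde O(n^2\Phi(n))$ time, where $\Phi(n)$ is the time per operation of a dynamic weighted nearest neighbor data structure [12, 13]. For $p=d=2$, $\Phi(n)$ is polylogarithmic [3]. Cost scaling is faster [12], but its exactness requires costs of bounded precision, which we do not assume.

For $p\ge d/2$, the analysis in [7] bounds the expected load by $\tilde O(n^{1-\frac1{2(p+1)}})$. The authors observe about $n^{0.55}$ searches in planar experiments with $p=1$ and ask for a tighter analysis. Raghvendra, Shirzadian, and Sowle [10] improved the planar execution time to $\tilde O(n^{7/4}\Phi(n)\log\Delta)$ for every $p$. Here, $\Delta$ is the ratio of the largest to the smallest distance in $A\cup B$. To our knowledge, this is the best previous bound, and no matching lower bound on the load was known.

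Two-sided boundary costs appear in the work of Figalli and Gigli [5] and of Barthe and Bordenave [1]. Huesmann and Wachtel [8] show that several boundary conditions lead to the same asymptotic matching cost. These works concern the cost, whereas we need the number of free points.

**Our Results.** Fix a level of the quadtree and a point $x\in[0,1]^d$, and consider the expected load of the cell at this level that contains $x$. Let $L_1(n)$ and $L_2(n)$ be its supremum over $\mu$, $x$, and the level, under the costs (1) and (2), respectively. All our bounds hold however ties between optimal matchings are broken. Define $\alpha$, $\beta$, and $\gamma$ by
$$\frac1\alpha=d+2-\frac dp,\qquad \frac1\beta=d+1-\frac{d-1}{2p-1},\qquad \frac1\gamma=d+1-\frac{d-1}{p}.$$

**Theorem 1.1.** *If $p>d/2$, then $L_1(n)=\Theta(n^{1-\alpha})$. The GRS algorithm runs in $\tilde O(n^{2-\alpha}\Phi(n)\log\Delta)$ expected time. For every large $n$, there is a distribution on which it executes $\Omega(n^{1-\alpha})$ Hungarian searches at the root, in expectation.*

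For the two-sided cost, we also dilate the quadtree by a random factor. Theorem 1.1 holds with or without this dilation.

**Theorem 1.2.** *If $p>d/2$, then $L_2(n)=O(n^{1-\beta})$ and $L_2(n)=\tilde\Omega(n^{1-\gamma})$. There is a randomized algorithm that, without knowing $\mu$, computes an exact minimum-cost perfect matching in $\tilde O(n^{2-\beta}\Phi(n)\log\Delta)$ expected time.*

**Theorem 1.3.** *If $p\le d/2$, then $L_1(n)$ and $L_2(n)$ are both $\tilde\Theta(n^{1-1/d})$.*

Since
$$\frac1\alpha-\frac1\beta=\frac{(2p-d)(p-1)}{p(2p-1)},$$
the one-sided boundary loses a polynomial factor exactly when $p>d/2$. The table lists the exponent of $n$ in the planar execution times, omitting the factor $\Phi(n)\log\Delta$.

| | [7] | [10] | One-sided (tight) | Two-sided |
|---|---|---|---|---|
| $p=2$ | $11/6$ | $7/4$ | $5/3$ | $13/8$ |
| $p=3$ | $15/8$ | $7/4$ | $17/10$ | $23/14$ |
| $p\to\infty$ | $2$ | $7/4$ | $7/4$ | $5/3$ |

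The two exponents in Theorem 1.2 agree as $p\to\infty$. We do not determine the exponent of $L_2(n)$ for finite $p>d/2$.

**Our Approach.** As a boundary moves outward, each free point at depth at least $\delta$ raises the optimal cost at a rate of at least $\delta^{p-1}$. A bound on the total increase of the cost therefore bounds the number of free points at a random position of the boundary. To make this increase small, we first delete a few points so that the rest have a cheap perfect matching. The use of a cheap, nearly perfect matching comes from [10, 11]. Combined with the moving boundary, it gives the upper bound of Theorem 1.1.

For the lower bound, we place heavy atoms beside thin wires that lead to the boundary. Under (1), an atom with a surplus of $A$ keeps it at no cost, while an atom with a surplus of $B$ sends it down a wire. The surpluses therefore add up along each wire.

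Under (2), surpluses of opposite signs cancel. We show that small patches of the boundary contain nearly equal numbers of free points of $A$ and $B$. These points can be paired at a low cost, so few of them survive when the boundary moves on. This yields a recurrence in which only a thin shell of the cell needs a cheap matching.

## 2 Preliminaries

**Random Input.** We prove the upper bounds in a more general model. An arbitrary set of $2n$ points is grouped into $n$ pairs of *mates*. For each pair, an independent fair coin decides which point has *color* $A$ and which has color $B$. Two i.i.d. samples have this form after conditioning on the unordered pairs $\{a_i,b_i\}$. So does the random balanced coloring of [10], after conditioning on a random pairing of $A$ with $B$. Execution times are conditional on the point set, which determines $\Delta$.

For a set $S$, let $\mathrm{exc}(S)=|B\cap S|-|A\cap S|$. If $S$ is fixed and contains $m$ input points, then $\mathrm{exc}(S)$ is a sum of at most $m$ independent signs. Hence,
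$$\mathbb E[\mathrm{exc}(S)^2]\le m. \tag{3}$$

**Random Quadtree.** Let $\ell^*$ be the smallest power of two that exceeds $\sqrt d+1$. Choose $\sigma$ uniformly from $[1,2]$ and then $\xi$ uniformly from $[0,\sigma]^d$. The root is $\xi+[-\sigma\ell^*,\sigma\ell^*]^d$, and each cell with more than one point is split into $2^d$ equal children. Fixing $\sigma=1$ gives the quadtree of [7]. As in [7], the input is scaled so that there are $O(\log\Delta)$ levels.

**Lemma 2.1.** *Fix $\sigma$, a point $x\in[0,1]^d$, and a level whose cells have side-length $2\ell$. Each child of the cell containing $x$ lies in the cube of side-length $4\ell$ centered at $x$. The coordinates of its center are independent, and each has density $O(1/\ell)$.*

**Constrained Matching.** Let $V\subseteq A\cup B$, and let $\pi:V\to[0,\infty)$ be a *penalty function*. The *$\pi$-cost* of a matching $M$ on $V$ is $w_p(M)+\sum_{v\text{ free}}\pi(v)$. A matching of minimum $\pi$-cost is a *$\pi$-MCM*. A minimizer of (1) or (2) is a *one-sided* or *two-sided $\square$-MCM*, respectively. Let $f_1(\square)$ and $f_2(\square)$ be the largest number of free points of $B\cap\square$ in such a matching.

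A $\square$-MCM of either kind remains optimal if we add points outside $\square$ with penalty zero. Indeed, an edge with an endpoint outside $\square$ costs at least the sum of the penalties of its endpoints.

We use four lemmas on these matchings. Their proofs, and that of Lemma 2.1, are in Appendix A. The first lets us change penalties and delete points.

**Lemma 2.2.** *Let $M$ be a $\pi$-MCM on $V$, and let $Z\subseteq V$. Suppose $\pi'\ge\pi$ on $B$ and $\pi'\le\pi$ on $A$. Let $S$ be the set of points $b\in B\cap V$ that are free in $M$ and satisfy $\pi'(b)=\pi(b)$. Then some $\pi'$-MCM on $V\setminus Z$ leaves at least $|S|-|Z|$ points of $S\setminus Z$ free.*

In particular, taking $Z=\emptyset$ gives $f_2(\square)\le f_1(\square)$.

**Moving Boundary.** Given $\rho:V\to\mathbb R$, set $\pi_t(b)=(t-\rho(b))_+^p$ for $b\in B$, where $z_+=\max\{z,0\}$. On $A$, either use the same formula for all $t$, or set $\pi_t=0$ for all $t$. Let $C(t)$ be the minimum $\pi_t$-cost, which is non-decreasing in $t$. Let $k(t)$ be the largest number of free points $b\in B$ with $\rho(b)\le t$ in a $\pi_t$-MCM.

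**Lemma 2.3.** *For any $\delta>0$ and $t_1<t_2$,*
$$\int_{t_1}^{t_2}k(t)\,dt\le\delta\,\bigl|\{v\in V:t_1-\delta<\rho(v)\le t_2\}\bigr|+\delta^{1-p}\bigl(C(t_2)-C(t_1-\delta)\bigr).$$

**Cheap Matching.** The next lemma is the usual dyadic construction [4, 6], stopped at a scale $\lambda$.

**Lemma 2.4.** *Let $V$ be a fixed set of $m$ input points. Consider nested grids of side-lengths $s=\lambda,\lambda/2,\lambda/4,\dots$, and suppose $V$ meets at most $\eta s^{-d}$ cells of the grid of side-length $s$. Then there is a matching $N$ on $V$, with set of free points $Z$, such that*
$$\mathbb E|Z|\le\sqrt{m\eta\lambda^{-d}},\qquad \mathbb E[w_p(N)]=O\Bigl(\sum_s s^p\min\bigl\{m,\sqrt{m\eta s^{-d}}\bigr\}\Bigr).$$
*If $p>d/2$, the second bound is $O(\lambda^p\sqrt{m\eta\lambda^{-d}})$.*

**Cancellation.** The last lemma relies on the symmetry of (2).

**Lemma 2.5.** *Fix a cube $\square$ and a partition of it into sets $S_1,\dots,S_q$. One can choose a two-sided $\square$-MCM whose set $U$ of free points satisfies*
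$$\mathbb E\sum_{j=1}^q|\mathrm{exc}(U\cap S_j)|\le4\sqrt{nq}.$$

## 3 Algorithm

We now adapt the GRS algorithm to the two-sided cost. We maintain a matching $M$ and dual weights $y(\cdot)$, which may be negative. They are *$\square$-feasible* if, for the points of $\square$,
$$y(a)+y(b)\le\|a-b\|^p\quad\text{for all }(a,b),\text{ with equality on }M, \tag{4}$$
$$y(v)\le \mathrm d(v,\square)^p\quad\text{for all }v. \tag{5}$$
A free point of either color is *active* if (5) is strict for it. The *slack* of an edge is $s(a,b)=\|a-b\|^p-y(a)-y(b)$.

**Base case.** If $\square$ contains a single point $v$, set $y(v)\leftarrow\mathrm d(v,\square)^p$ and $M\leftarrow\emptyset$.

**Divide step.** Otherwise, process the non-empty children of $\square$ recursively.

**Conquer step.** Take the union of the matchings and dual weights of the children. While there is an active point, execute the following search from it. We describe it for an active point $b_0\in B$. For a point of $A$, exchange the colors.

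1. Direct matching edges from $A$ to $B$ and all other edges from $B$ to $A$, with slacks as weights. Compute the distance $\kappa_v$ from $b_0$ to each point $v$ of $\square$.
2. Let $\kappa$ be the minimum of $\kappa_a$ over free points $a\in A$ and of $\kappa_b+\mathrm d(b,\square)^p-y(b)$ over all points $b\in B$ in $\square$. Let $P$ be a shortest path to a point attaining this minimum.
3. Increase each $y(b)$ by $(\kappa-\kappa_b)_+$, decrease each $y(a)$ by $(\kappa-\kappa_a)_+$, and set $M\leftarrow M\oplus P$.

The algorithm returns the matching computed at the root.

### 3.1 Proof of Correctness

Suppose $a$ and $b$ lie in different children $\square_a$ and $\square_b$. Then $\mathrm d(a,\square_a)+\mathrm d(b,\square_b)\le\|a-b\|$. Since $p\ge1$, condition (5) in the children implies (4) for this edge. Distances to the boundary can only grow from a child to its parent, so the conquer step starts with a $\square$-feasible solution.

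A search changes the slack of $(a,b)$ to $s(a,b)+(\kappa-\kappa_a)_+-(\kappa-\kappa_b)_+$. For a non-matching edge, $\kappa_a\le\kappa_b+s(a,b)$, so the new slack is non-negative, and it is zero on $P$. For a matching edge, $\kappa_a=\kappa_b$, so the slack stays zero. The choice of $\kappa$ preserves (5).

After the search, $b_0$ is no longer active. If the last point of $P$ becomes free, it satisfies (5) with equality. The other free points keep their dual weights. Each search therefore reduces the number of active points.

When no active point remains, the two-sided cost of $M$ equals $\sum_v y(v)$. By (4) and (5), this sum is a lower bound on the two-sided cost of every matching, so $M$ is a $\square$-MCM. At the root, every penalty exceeds the cost of every edge. Hence, the returned matching is perfect and has minimum cost.

### 3.2 Proof of Efficiency

Fix $x$ and a level as in Lemma 2.1, and let $\square$ be any one of the $2^d$ children of the cell containing $x$.

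**Lemma 3.1.** *For each fixed $\sigma$, $\mathbb E[f_1(\square)]$ is $O(n^{1-\alpha})$ if $p>d/2$, and $\tilde O(n^{1-1/d})$ if $p\le d/2$.*

*Proof.* Rescale so that $\ell=1$. Let $V$ be the set of input points in the cube of side-length $4$ centered at $x$. Let $\delta,\lambda\le1$ be parameters. Apply Lemma 2.4 to $V$ with $\eta=O(1)$ to obtain $N$ and $Z$. These do not depend on the shift.

Take any one-sided $\square$-MCM, and assign each free point of $B\cap\square$ to a nearest facet of $\square$. All facets are handled alike, so consider the one on a hyperplane $v_1=t$ with $\square\subseteq\{v_1\le t\}$. Let $\pi_t(b)=(t-b_1)_+^p$ on $B$ and $\pi_t=0$ on $A$. This penalty is at least the one in (1), extended by zero to $V$. The two agree at the points assigned to the facet. By Lemma 2.2, there are at most $|Z|+k(t)$ such points, where $k$ and $C$ refer to $V\setminus Z$.

The matching $N$ is perfect on $V\setminus Z$, so $0\le C(t)\le w_p(N)$ for all $t$. The position $t$ has bounded density by Lemma 2.1. Applying Lemma 2.3 and summing over the facets,
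$$\mathbb E[f_1(\square)]=O\bigl(\sqrt{n\lambda^{-d}}+n\delta+\delta^{1-p}\,\mathbb E[w_p(N)]\bigr).$$

If $p>d/2$, take $\delta=n^{-\alpha}$ and $\lambda=\delta^{(p-1)/p}$. The third term is then of the order of the first. Since $1/\alpha=2+d(p-1)/p$, the first term equals $n\delta=n^{1-\alpha}$.

If $p\le d/2$, take $\delta=n^{-1/d}$ and $\lambda=1$. Splitting the sum in Lemma 2.4 at $s=n^{-1/d}$ gives $\mathbb E[w_p(N)]=O(n^{1-p/d}\log n)$. All three terms are then $\tilde O(n^{1-1/d})$. ∎

**Lemma 3.2.** *If $p>d/2$, then $\mathbb E[f_2(\square)]=O(n^{1-\beta})$.*

*Proof.* Rescale so that $\square$ has side-length $2\sigma$. For a fixed center $c$, let $\rho(v)=\|v-c\|_\infty$, $Q_t=\{v:\rho(v)\le t\}$, and $g(t)=\mathbb E[f_2(Q_t)]$. Thus, $g(t)=0$ for $t<0$. Given $\sigma$, the center of $\square$ has bounded density and lies within distance $O(1)$ of $x$. It therefore suffices to prove, for every $c$, that
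$$G:=\int_0^2g(t)\,dt=O(n^{1-\beta}).$$
The two-sided penalty of $Q_t$ is $\pi_t(v)=(t-\rho(v))_+^p$.

Let $\varepsilon>0$ be a small constant, and set
$$\delta=n^{-\beta},\qquad h=(\varepsilon\delta^{p-1})^{1/(2p-1)},\qquad\lambda=h^2 .$$
For large $n$, we have $\delta,\lambda\le h\le1$. Moreover, $\lambda^p=\varepsilon\delta^{p-1}h$. Fix $u\in[-2h,2-h]$. We bound the average of $g$ on $[u+h,u+2h]$ in terms of $g(u)$.

*Pairing the free points of $Q_u$.* Partition $Q_u$ according to the distance from its boundary. Cut the layer of depth less than $\lambda$ by a grid whose cells have diameter $\lambda$. For each $j\ge0$, cut the layer of depths in $[2^j\lambda,2^{j+1}\lambda)$ by a grid whose cells have diameter $2^j\lambda$. Since $d\ge2$, the number of parts is $O(\sum_{j\ge 0}(2^j\lambda)^{1-d})=O(\lambda^{1-d})$. Any two points $v,v'$ in the same part satisfy
$$\|v-v'\|^p\le\lambda^p+\pi_u(v)+\pi_u(v'). \tag{6}$$

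Let $M_u$ be the $Q_u$-MCM that Lemma 2.5 gives for this partition, and let $U$ be its set of free points. By the symmetry between the colors, $\mathbb E|U|\le2g(u)$. Within each part, match as many points of $U$ as possible. Call this matching $N_1$, and let $Z_1\subseteq U$ be the remaining points. By Lemma 2.5,
$$\mathbb E|Z_1|=O\bigl(\sqrt{n\lambda^{1-d}}\bigr).$$

*Matching the shell.* Let $m(u)$ be the number of input points in $Q_{u+2h}\setminus Q_u$, and put $Y(u)=\sqrt{m(u)h\lambda^{-d}}$. For $s\le\lambda\le h$, this shell meets $O(hs^{-d})$ grid cells of side-length $s$. Lemma 2.4 gives a matching $N_2$ on the shell, with set of free points $Z_2$, such that
$$\mathbb E|Z_2|=O(Y(u)),\qquad\mathbb E[w_p(N_2)]=O(\lambda^pY(u)).$$

*Growth of the cost.* Let $V$ be the set of input points in $Q_{u+2h}$, and let $Z=Z_1\cup Z_2$. Let $C$ and $k$ refer to $V\setminus Z$. Any matching on $V\setminus Z$ is a matching on $V$ that leaves $Z$ free. Also, $M_u$ is a $\pi_u$-MCM on $V$, and $\pi_u$ vanishes on the shell. Therefore,
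$$C(u)\ge w_p(M_u)+\sum_{v\in U\setminus Z_1}\pi_u(v).$$
On the other hand, $M_u\cup N_1\cup N_2$ is a perfect matching on $V\setminus Z$, so its cost bounds $C(u+2h)$. Using (6) for the edges of $N_1$,
$$C(u+2h)-C(u)\le\lambda^p|U|+w_p(N_2). \tag{7}$$

*The recurrence.* By Lemma 2.2, $f_2(Q_t)\le|Z|+k(t)$ for all $t\le u+2h$. Apply Lemma 2.3 with $t_1=u+h$ and $t_2=u+2h$, noting that $t_1-\delta\ge u$. Together with (7) and $\lambda^p=\varepsilon\delta^{p-1}h$, this gives
$$\frac1h\int_{u+h}^{u+2h}g(t)\,dt\le c_0\,\varepsilon\, g(u)+O\Bigl(\sqrt{n\lambda^{1-d}}+Y(u)+\frac{\delta\,m(u)}h\Bigr), \tag{8}$$
where $c_0\ge 1$ depends only on $p$ and $d$. Choose $\varepsilon=1/(2c_0)$, and integrate (8) over $u\in[-2h,2-h]$.

Every $t\in[0,2]$ is covered by an interval of values of $u$ of length $h$, so the left side integrates to at least $G$. The first term on the right integrates to at most $G/2$. Each input point lies in the shell for an interval of values of $u$ of length $2h$, so $\int m(u)\,du\le4nh$. By the Cauchy–Schwarz inequality,
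$$\int Y(u)\,du=O\bigl(h\sqrt{n\lambda^{-d}}\bigr)=O\bigl(\sqrt{n\lambda^{1-d}}\bigr).$$
Since $G$ is finite, we conclude that $G=O(\sqrt{n\lambda^{1-d}}+n\delta)$. Both terms are $O(n^{1-\beta})$, because $1/\beta=2+2(d-1)(p-1)/(2p-1)$. ∎

In either algorithm, a search in a cell with $m$ points is one execution of Dijkstra's algorithm on slacks, which takes $\tilde O(m\Phi(n))$ time [7, 12, 13]. Charge $\tilde O(\Phi(n))$ of this time to each point of the cell.

Fix an input point $x$ and a level. The GRS algorithm charges $x$ at most $\sum_\square f_1(\square)$ times at this level, where the sum is over the children of the cell containing $x$. The two-sided algorithm searches from both colors, so by symmetry it charges $x$ at most $2\sum_\square\mathbb E[f_2(\square)]$ times in expectation. Summing over the $2n$ points and the $O(\log\Delta)$ levels gives the execution times in Theorems 1.1 and 1.2. Lemmas 3.1 and 3.2, along with $f_2\le f_1$, give all the upper bounds on the load.

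## 4 Lower Bounds

In this section, $A$ and $B$ are i.i.d. samples and $n$ is large. For every $\sigma$, the event $\xi\in[1/2,3/4]^d$ has probability $\Omega(1)$. Fix such a $\xi$, and let $\square$ be the child of the root whose upper corner is $\xi$. It suffices to bound from below the number of free points of $B$ in an arbitrary $\square$-MCM. This also bounds the number of searches at the root, since a search adds at most one edge and the final matching is perfect.

We use two elementary facts. First, the numbers of free points of the two colors differ by $|\mathrm{exc}(\square)|$, whose expectation is $O(\sqrt n)$. Second, $\mathrm{exc}(S)$ is a sum of $n$ independent symmetric variables in $\{-1,0,1\}$. If $1/n\le\mu(S)\le1/2$, comparing its second and fourth moments gives
$$\mathbb E|\mathrm{exc}(S)|=\Omega\bigl(\sqrt{n\mu(S)}\bigr). \tag{9}$$

**Wires and Sites.** Let $\lambda=o(1)$ be an integer multiple of $\delta$. For each $z\in(\lambda\mathbb Z)^{d-1}\cap[0,1/4]^{d-1}$, create a *wire* consisting of the *beads* $(j\delta,z)$, for integers $j$ with $0\le j\delta\le1$. To each bead $(j\lambda,z)$ with $0\le j\lambda\le1/4$, attach a *site*, obtained by increasing its second coordinate by $\lambda/2$.

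There are $\Theta(\lambda^{1-d})$ wires and $\Theta(\lambda^{-d})$ sites. Distinct wires are at least $\lambda$ apart, and so are distinct sites. Each site is at least $\lambda/2$ from every bead and lies in $\square$ at depth at least $1/6$. The cube $\square$ contains a prefix of each wire, and the last bead of this prefix is within $\delta$ of the boundary.

**Lemma 4.1.** *Number the beads of a wire inside $\square$ by $1,\dots,J$. Select $s_j\ge0$ points of $B$ at the site attached to bead $j$, with $s_j=0$ if there is no such site. Put $T_j=\sum_{i\le j}(s_i+\mathrm{exc}(\text{bead }i))$. Suppose $s_j,|T_j|\le\tau$ for all $j$, and every bead holds at least $3\tau$ points of each color. Then the selected points and the points on these beads have a matching whose cost, under either (1) or (2), is at most $(\lambda/2)^p\sum_js_j+\tau\delta^{p-1}$.*

*Proof.* Match the $s_j$ selected points to points of $A$ on bead $j$. For $j<J$, use $|T_j|$ edges between beads $j$ and $j+1$. Their endpoints on bead $j$ belong to $B$ if $T_j>0$ and to $A$ otherwise. On bead $J$, leave $|T_J|$ points free, with the color chosen by the same rule.

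This uses at most $3\tau$ points of each color on each bead. With $T_0=0$, the points used on bead $j$ have excess $T_j-T_{j-1}-s_j=\mathrm{exc}(\text{bead }j)$. The remaining points on the bead are therefore balanced and can be matched at no cost. The edges along the wire and the penalties cost at most $J\tau\delta^p\le\tau\delta^{p-1}$. ∎

**The One-Sided Cost for $p>d/2$.** Let $\delta=n^{-\alpha}$. Let $\lambda$ be $K\delta^{(p-1)/p}$ rounded up to a multiple of $\delta$, where $K$ is a large constant. Until $K$ is fixed, hidden constants do not depend on it. We have
$$\delta\sqrt{n\lambda^d}=\Theta(K^{d/2}),\qquad\delta^{p-1}\le K^{-p}\lambda^p. \tag{10}$$
Let $\mu$ spread half of its mass evenly over the sites and half over the beads. Put $\tau=c_1\sqrt{n\lambda^{d-2}}$, for a constant $c_1$ independent of $K$.

Consider the sets $S$ formed by a possibly empty prefix of one wire together with any subset of its sites. There are $2^{O(1/\lambda)}$ such sets, since $1/\delta$ is polynomial in $1/\lambda$. For each of them, $\mathrm{exc}(S)$ has variance $O(n\lambda^{d-1})$, and $\tau=o(n\lambda^{d-1})$. Bernstein's inequality [2] gives
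$$\Pr[|\mathrm{exc}(S)|>\tau]\le2\exp(-\Omega(c_1^2/\lambda)).$$
For large $c_1$, all these sets satisfy $|\mathrm{exc}(S)|\le\tau$ with probability $1-o(1/n)$.

By (10), the expected number of points of each color on a bead is $\Theta(n\delta\lambda^{d-1})=\Theta(K^{d/2}\tau)$. This grows polynomially in $n$. For large $K$, Chernoff's bound shows that every bead holds at least $3\tau$ points of each color with probability $1-o(1/n)$. Suppose both events hold.

Let $D_B$ and $D_A$ be the sums, over all sites, of the positive and the negative parts of the excess. We first construct a matching in $\square$. At each site, match as many points as possible at no cost. Leave any surplus of $A$ free, and route any surplus of $B$ by Lemma 4.1. The lemma applies because each $s_j$ and each $T_j$ is the excess of one of the sets $S$ above. By (10), the one-sided cost of this matching is at most
$$(\lambda/2)^pD_B+O(\lambda^{1-d}\tau\delta^{p-1})\le(\lambda/2)^p\Bigl(D_B+O\bigl(K^{-p}\sqrt{n\lambda^{-d}}\bigr)\Bigr). \tag{11}$$

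Now take any one-sided $\square$-MCM, and let $F_A$ be its number of free points of $A$. At least $D_B$ points of $B$ at sites are free or matched outside their site. At least $D_A-F_A$ points of $A$ at sites are matched outside their site. Each of these points accounts for at least $(\lambda/2)^p$ of the cost. Indeed, the penalty of a point of $B$ at a site is at least $6^{-p}$, an edge from a site to a bead costs at least $(\lambda/2)^p$, and an edge between two sites costs at least $2(\lambda/2)^p$. The cost is therefore at least $(\lambda/2)^p(D_B+D_A-F_A)$. Comparing with (11),
$$F_A\ge D_A-O\bigl(K^{-p}\sqrt{n\lambda^{-d}}\bigr).$$

By (9) and symmetry, $\mathbb E[D_A]=\Omega(\sqrt{n\lambda^{-d}})$. Outcomes on which one of the two events fails contribute only $o(1)$ to this expectation. Fixing $K$ large enough gives $\mathbb E[F_A]=\Omega(\sqrt{n\lambda^{-d}})=\Omega(n^{1-\alpha})$. Since $\alpha<1/2$, the same bound holds for the free points of $B$. This completes the proof of Theorem 1.1.

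**The Two-Sided Cost for $p>1$.** Let $\delta=n^{-\gamma}$, and let $\lambda$ be $\delta^{(p-1)/p}\log^4n$ rounded up to a multiple of $\delta$. Since $1/\gamma=2+(d-1)(p-1)/p$, we have $\delta\sqrt{n\lambda^{d-1}}=\Theta(\log^{2(d-1)}n)$. Let $\mu$ be uniform on the beads, with no mass on the sites, and put $\tau=\sqrt{n\lambda^{d-1}}\log n$.

A bead holds $\Omega(\tau\log n)$ points of each color in expectation. By the same tail bounds as above, with probability $1-o(1/n)$, every wire satisfies the conditions of Lemma 4.1 with all $s_j=0$. On this event, a two-sided $\square$-MCM costs $O(\lambda^{1-d}\tau\delta^{p-1})$. An edge between different wires costs at least $\lambda^p$, so the number of such edges is $O(\sqrt{n\lambda^{1-d}}/\log^3n)$.

On each wire $W$, at least $|\mathrm{exc}(W\cap\square)|$ points are free or matched to another wire. By (9), the sum of these excesses has expectation $\Omega(\sqrt{n\lambda^{1-d}})$. The expected number of free points is therefore $\Omega(\sqrt{n\lambda^{1-d}})=\tilde\Omega(n^{1-\gamma})$. Since $\gamma<1/2$, the bound also holds for $B$ alone. This completes the proof of Theorem 1.2.

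**Remark 4.2.** *Coincident points are not essential in these constructions. Spread each atom uniformly over the points of $[0,1]^d$ within distance $n^{-p-2}$ of it. For all but an $o(1)$ fraction of the shifts, no point crosses the boundary of $\square$, and the cost of every matching changes by $o(\lambda^p)$. Both arguments therefore still apply, and $\Delta$ is now polynomial in $n$ with high probability.*

**Both Costs for $p\le d/2$.** Let $\mu$ be uniform on $[0,1]^d$, and let $r=n^{-1/d}$. Call an input point $v\in\square$ *isolated* if $\mathrm d(v,\square)\le r/20$, no other input point is within distance $r$ of it, and its mate lies outside $\square$. Each sample is isolated with probability $\Omega(r)$, so the expected number of isolated points is $\Omega(n^{1-1/d})$. An isolated point of $B$ is free in every one-sided $\square$-MCM, which gives the bound on $L_1(n)$.

For the two-sided cost, condition on the unordered pairs. Let $v$ be isolated, and fix the colors of the other points of $\square$. The color of $v$ is still uniform. We claim that, for at least one of its two colors, $v$ is free in every $\square$-MCM.

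Suppose otherwise. Then an optimal matching $M$ contains an edge $(a,v)$ when $v\in B$, and an optimal matching $M'$ contains an edge $(v,b)$ when $v\in A$. Let $u\in\{a,b\}$. Removing the edge between $u$ and $v$ does not lower the cost, so $\|u-v\|\le\mathrm d(u,\square)+\mathrm d(v,\square)$. If $\nu$ is the inner unit normal of a facet nearest to $v$, then $\mathrm d(u,\square)\le\mathrm d(v,\square)+\langle u-v,\nu\rangle$. Hence, $\langle u-v,\nu\rangle\ge0.9\|u-v\|$. The angle $avb$ is thus less than $60^\circ$, and $\|a-b\|\le\max\{\|a-v\|,\|b-v\|\}$.

In the multigraph $M+M'$, replace the two edges at $v$ by $(a,b)$. This saves at least $r^p$ and preserves the degree of every other point. The result is bipartite with maximum degree two, so it splits into two matchings that leave $v$ free. Both are valid for either color of $v$. Their additional penalties total at most $2(r/20)^p<r^p$, which contradicts the optimality of $M$ and $M'$.

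Thus, $v$ is free in every $\square$-MCM with probability at least $1/2$. This event is invariant under reversing all colors, so with probability at least $1/4$ it occurs with $v\in B$. This completes the proof of Theorem 1.3.

## 5 Conclusion

We determined the worst-case exponent of the load of the GRS algorithm on two samples from one distribution. We also showed that a two-sided boundary lowers this exponent exactly when $p>d/2$. The following questions remain open.

- What is the exponent of $L_2(n)$ for finite $p>d/2$? For $p=d=2$, it lies between $3/5$ and $5/8$.
- Our two-sided lower bound uses a boundary that cuts across every wire. Can a partition adapted to the input achieve a load of $\tilde O(\sqrt n)$ in the plane for every $p$?

## A Missing Proofs

### A.1 Properties of the Random Quadtree

*Proof of Lemma 2.1.* The parent cell contains $x$ and has side-length $2\ell$, which gives the containment. The $i$th coordinate of the center depends only on $\xi_i$, so the coordinates are independent. If $2\ell\le\sigma$, then $\sigma$ is a multiple of $2\ell$, and each coordinate is uniform on an interval of length $2\ell$. Otherwise, $\ell=\Theta(1)$, and the $i$th coordinate equals $\xi_i$ plus one of $O(1)$ fixed offsets. Its density is then $O(1)$. ∎

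### A.2 Properties of Constrained Matchings

*Proof of Lemma 2.2.* Among the $\pi'$-MCMs on $V\setminus Z$, choose $M'$ to minimize $|M\oplus M'|$. Suppose $b\in S\setminus Z$ is matched in $M'$. Then $b$ is an end of a path $P$ that is a component of $M\oplus M'$. Let $u$ be the other end. We show that $u\in Z$.

Suppose not. Interior points of $P$ are matched in $M'$, so $P$ avoids $Z$. Replace $M$ by $M\oplus P$ and $M'$ by $M'\oplus P$, and add the two changes in cost. The edge costs cancel, and so do the penalties at $b$. Two cases remain for $u$.

- If $u\in A$, it is free in $M$ and matched in $M'$. The sum is $\pi'(u)-\pi(u)\le0$.
- If $u\in B$, it is matched in $M$ and free in $M'$. The sum is $\pi(u)-\pi'(u)\le0$.

Since $M$ is optimal, its change is non-negative. Hence, $M'\oplus P$ is a $\pi'$-MCM that is closer to $M$, a contradiction.

So $u\in Z$. The point $u$ is matched in $M$, and therefore $u\notin S$. Distinct points $b$ give distinct points $u$. At most $|Z\setminus S|$ points of $S\setminus Z$ are thus matched in $M'$, and at least $|S\setminus Z|-|Z\setminus S|=|S|-|Z|$ are free. ∎

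*Proof of Lemma 2.3.* Take a $\pi_t$-MCM and evaluate it under $\pi_{t-\delta}$. No penalty increases. Since $z^p-(z-\delta)^p\ge\delta^p$ for $z\ge\delta$, each free point $b\in B$ with $\rho(b)\le t-\delta$ lowers the cost by at least $\delta^p$. Therefore,
$$k(t)\le\bigl|\{v:t-\delta<\rho(v)\le t\}\bigr|+\delta^{-p}\bigl(C(t)-C(t-\delta)\bigr).$$
Integrate over $[t_1,t_2]$. A point contributes at most $\delta$ to the integral of the first term, and only if $t_1-\delta<\rho(v)\le t_2$. For the second term, the monotonicity of $C$ gives
$$\int_{t_1}^{t_2}\bigl(C(t)-C(t-\delta)\bigr)dt=\int_{t_2-\delta}^{t_2}C(t)\,dt-\int_{t_1-\delta}^{t_1}C(t)\,dt\le\delta\bigl(C(t_2)-C(t_1-\delta)\bigr).\qquad∎$$

### A.3 Properties of Random Colorings

*Proof of Lemma 2.4.* Start with a grid fine enough to separate distinct locations, and proceed through the coarser grids up to side-length $\lambda$. In each grid cell, match as many of the remaining points as possible. After the grid of side-length $s$, the number of remaining points is $X_s=\sum_S|\mathrm{exc}(V\cap S)|$, summed over its cells $S$. By (3) and the Cauchy–Schwarz inequality,
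$$\mathbb E[X_s]\le\min\bigl\{m,\sqrt{m\eta s^{-d}}\bigr\}.$$
We have $|Z|=X_\lambda$. The edges created in the first grid have length zero. In each later grid of side-length $s$, we create at most $X_{s/2}$ edges, each of length at most $\sqrt d\,s$. Summing gives the bound on the cost. If $p>d/2$, the series $\sum_s s^{p-d/2}$ is geometric and has sum $O(\lambda^{p-d/2})$. ∎

*Proof of Lemma 2.5.* Number all unordered pairs of input points, and give the $i$th pair a secondary cost of $2^i$. Among the two-sided $\square$-MCMs, choose the unique one of minimum secondary cost. This rule is defined for every coloring, balanced or not. Let $D_j=\mathrm{exc}(U\cap S_j)$. Reversing all colors preserves the chosen matching and negates $D_j$. Hence, $\mathbb E[D_j]=0$.

Change the color of one point $v$, and let $M$ and $M'$ be the chosen matchings before and after. We use the standard exchange argument. A component of $M\oplus M'$ that avoids $v$ consists of edges that are valid under both colorings. Switching it in $M$ and in $M'$ changes the pair (cost, secondary cost) by opposite non-zero amounts, so one of the two matchings would improve. Thus, $M\oplus M'$ is empty or is a single path or cycle through $v$.

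It follows that $U$ changes in at most two points. Allowing also for the sign of $v$, the vector $(D_j)_j$ changes by at most $4$ in the $\ell_1$ norm. Flipping one coin recolors two points, so it changes this vector by at most $8$.

The Efron–Stein inequality [2, Theorem 3.1] states that a function $F$ of $n$ independent fair coins satisfies $\operatorname{Var}(F)\le\frac14\sum_i\mathbb E[(F-F^{(i)})^2]$, where $F^{(i)}$ is its value with coin $i$ flipped. Therefore,
$$\sum_j\mathbb E[D_j^2]\le\frac14\sum_{i=1}^n\mathbb E\sum_j\bigl(D_j-D_j^{(i)}\bigr)^2\le16n .$$
The Cauchy–Schwarz inequality gives $\mathbb E\sum_j|D_j|\le4\sqrt{nq}$. ∎
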